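\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Distributed Asynchronous\\ Dual Free Stochastic Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed asynchronous dual free stochastic dual coordinate ascent (Dis-dfSDCA) minimizes a regularized finite sum using stale mini-batch gradients. The main result of Huo and Huang is that it converges linearly when the losses are convex, and also when only their average is convex. Their analysis treats the two cases separately, and it uses an unbiasedness identity and a mini-batch inequality that do not hold in general. In this paper, we derive both cases from one short lemma. The stale gradient is removed by a deterministic inequality before any expectation is taken, so neither unbiasedness nor objective values enter the recursion. We keep the original potentials and contraction factor. Our step sizes include the original ones whenever the delay bound is positive or the batch size is one. In the remaining case the original statement is false in general: we give a counterexample, and our theorems supply the correction.
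\end{abstract}

\section{Introduction}
This paper concerns the regularized loss minimization problem
\begin{equation}\label{primal}
\min_{w\in\R^d} P(w):=f(w)+\frac{\lambda}{2}\|w\|^2,
\qquad f(w)=\frac1n\sum_{i=1}^n\phi_i(w),
\end{equation}
where $\lambda>0$, each $\phi_i$ has an $L$-Lipschitz gradient, and $f$ is convex. In ridge and logistic regression every $\phi_i$ is convex. In the subproblems used for principal component analysis in \cite{garber}, only the average $f$ need be.

In \cite{shalev15}, Shalev-Shwartz introduced a dual free version (dfSDCA) of stochastic dual coordinate ascent \cite{sdca} and proved linear convergence in both situations. In \cite{csiba}, Csiba and Richt\'arik extended that proof to mini-batches. In \cite{huo}, Huo and Huang proposed Dis-dfSDCA, in which workers send batches of $H$ updates to a server with delay at most $\tau$; see also \cite{huo18}. Their main result (Theorems 1 and 3 of \cite{huo}, iterated in Theorems 2 and 4) is that, with step size $\eta$, each outer iteration contracts a potential by the factor $1-\eta\lambda H$.

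There are two complications in the proof of \cite{huo}. Firstly, it averages the stale update and then compares the result with the current iterate. For convex losses this comparison passes through objective values at both points, a self-bounding lemma, and the convexity and smoothness of $P$. For non-convex losses a second pair of recursions is derived and summed. Secondly, two of its steps are not valid in general. The mean of the stale update is not a gradient of $P$, and a factor $H$ is lost in the bound on a batch (Section \ref{sec:compare}).

Several later or parallel works bear on these points. In \cite{arock}, Peng, Xu, Yan and Yin applied cocoercivity at the stale iterate and charged the error to the last $\tau$ steps. In \cite{davis}, Davis analyzed asynchronous variance reduced methods, including SDCA for convex losses, under a condition of cocoercivity type. In \cite{fj}, Feyzmahdavian and Johansson isolated the sequence inequalities that recur in such proofs. A linear dependence on $\tau$ is known for asynchronous SAGA \cite{leblond}. In \cite{glasgow}, Glasgow and Wootters stressed that partitioned data make the delay depend on the sample, which destroys unbiasedness, and they analyzed a variant of SAGA with randomly arriving workers. A short joint analysis of SAG, SAGA and IAG appears in \cite{zhu}. These works treat other algorithms, and we know of no simplified proof of the theorems of \cite{huo}.

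In this paper, we avoid both complications by never averaging a stale quantity. One expansion of the potential separates the stale gradient from the dual variable. We bound the first part on every sample path, and we average only the second, whose mean is given by the primal-dual relation. This is Lemma \ref{lem:main}. The convex and non-convex theorems then differ only in one elementary estimate. The same argument improves $\tau^2$ to $\tau$ in the complexity, and $(L/\lambda)^3$ to $(L/\lambda)^2$ for non-convex losses.

The ingredients are not ours. The potential and its expansion come from \cite{shalev15}, the factor $H$ for batches appears in \cite{csiba}, cocoercivity at the stale point is used in \cite{arock}, and the summation over delays is standard \cite{arock,huo,fj}. Our contribution is the separation just described and the single condition that covers both cases.

\section{Preliminary}
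The method dfSDCA stores a vector $\alpha_i\in\R^d$ for each loss. It draws an index $i$, forms the residue $\nabla\phi_i(w)+\alpha_i$, and subtracts $\eta\lambda n$ times the residue from $\alpha_i$ and $\eta$ times the residue from $w$. These two updates preserve the primal-dual relation
\begin{equation}\label{pd}
\lambda w=\frac1n\sum_{i=1}^n\alpha_i .
\end{equation}
Let $w^*$ be the minimizer of $P$, and put
\[
\alpha_i^*=-\nabla\phi_i(w^*),\qquad g_i(w)=\nabla\phi_i(w)-\nabla\phi_i(w^*).
\]
Since $\nabla P(w^*)=0$, the pair $(w^*,\alpha^*)$ also satisfies \eqref{pd}.

\section{Distributed Asynchronous Dual Free Stochastic Dual Coordinate Ascent}
We recall the algorithm of \cite{huo}. The losses and their dual variables are split evenly among $K$ workers, and a server holds $w$. The run starts from $w=0$ and $\alpha=0$, or from any fixed pair satisfying \eqref{pd}. It consists of $S$ outer iterations. In each of them the server handles $T\ge1$ messages and then broadcasts $w$. We fix one outer iteration and number its messages $t=0,\dots,T-1$.

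\subsection{Update on the Server}
Message $t$ comes from a worker that holds an earlier iterate $w^{d(t)}$ of the same outer iteration and has drawn a set $I_t$ of $H$ distinct indices. The message and the resulting step are
\begin{equation}\label{wupdate}
v^t=\sum_{i\in I_t}v_i^t,\qquad v_i^t=\nabla\phi_i(w^{d(t)})+\alpha_i^t,\qquad w^{t+1}=w^t-\eta v^t .
\end{equation}

\subsection{Update on a Worker}
Only its owner changes $\alpha_i$, so the dual variables are never stale. As in \cite{huo}, we record the dual update at the moment the server applies the message:
\begin{equation}\label{aupdate}
\alpha_i^{t+1}=\alpha_i^t-\eta\lambda n\,v_i^t\quad(i\in I_t),\qquad
\alpha_i^{t+1}=\alpha_i^t\quad(i\notin I_t).
\end{equation}
Hence $(w^t,\alpha^t)$ satisfies \eqref{pd} for every $t$.

\section{Convergence Analysis}
In this section, we prove one lemma and then apply it to convex and to non-convex losses. The following assumptions hold throughout, in every outer iteration.

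\begin{assumption}[Lipschitz Constant]\label{as:lip}
Every $\nabla\phi_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Maximum Time Delay]\label{as:delay}
There is an integer $\tau\ge0$ with $\max\{0,t-\tau\}\le d(t)\le t$ for all $t$.
\end{assumption}

\begin{assumption}[Uniform Sampling]\label{as:sample}
$\Pr(i\in I_t\mid\alpha^t)=H/n$ for all $i$ and $t$.
\end{assumption}

Assumption \ref{as:sample} is not numbered in \cite{huo}, but it is used there whenever a mean over $I_t$ is replaced by a mean over all $n$ indices. Some such condition is necessary, since otherwise one worker could send every message. It holds when each sender is uniformly random, independently of the past, and draws its batch uniformly from its own data. We allow $d(t)$ to depend on $I_t$ in any way. Each iterate takes finitely many values, so all expectations below are finite.

Following \cite{shalev15,huo}, we measure progress by
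\[
A_t=\frac1n\sum_{i=1}^n\|\alpha_i^t-\alpha_i^*\|^2,\qquad B_t=\|w^t-w^*\|^2 .
\]
In the lemma, $w$ plays the role of the current point and $u$ that of the stale point.

\begin{lemma}\label{lem:main}
Suppose that constants $M,N>0$ and functions $r_i:\R^d\to\R$ satisfy, for all $i$, $u$ and $w$,
\begin{equation}\label{key}
\|g_i(u)\|^2-2M\ip{w-w^*}{g_i(u)}\le r_i(w)+\frac{N^2}{2}\|w-u\|^2,
\qquad
\frac1n\sum_{i=1}^n r_i(w)\le\lambda M\|w-w^*\|^2 .
\end{equation}
Let $C_t=\frac{1}{\lambda M}A_t+B_t$. If $0<\eta\le 1/(\lambda n+HM+H\tau N)$, then $\E[C_T]\le(1-\eta\lambda H)\,\E[C_0]$.
\end{lemma}

\begin{proof}
Fix $t$ and write $x=w^t-w^*$, $a_i=\alpha_i^t-\alpha_i^*$ and $u=w^{d(t)}$. Then $v_i^t=a_i+g_i(u)$, so
$-2\ip{a_i}{v_i^t}=\|g_i(u)\|^2-\|a_i\|^2-\|v_i^t\|^2$. Expanding the squares with \eqref{wupdate} and \eqref{aupdate} gives
\begin{align*}
\frac{M}{\eta}(C_{t+1}-C_t)
&=\sum_{i\in I_t}\Big(-2\ip{a_i+Mx}{v_i^t}+\eta\lambda n\|v_i^t\|^2\Big)+\eta M\|v^t\|^2\\
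&=\sum_{i\in I_t}\Big(\|g_i(u)\|^2-2M\ip{x}{g_i(u)}\Big)
 -\sum_{i\in I_t}\Big(\|a_i\|^2+2M\ip{x}{a_i}\Big)\\
&\qquad-\Big[(1-\eta\lambda n)\sum_{i\in I_t}\|v_i^t\|^2-\eta M\|v^t\|^2\Big].
\end{align*}
Put $v^j=0$ for $j<0$. By the Cauchy--Schwarz inequality,
\[
\|v^t\|^2\le H\sum_{i\in I_t}\|v_i^t\|^2,\qquad
\|w^t-u\|^2\le\eta^2\tau\sum_{j=t-\tau}^{t-1}\|v^j\|^2 .
\]
The step size satisfies $1-\eta\lambda n\ge\eta H(M+\tau N)$. Thus the square bracket is at least $\eta\tau N\|v^t\|^2$, and $\eta H\tau N\le1$. Applying \eqref{key} to the $H$ terms that contain $u$, we get, on every sample path,
\[
\frac{M}{\eta}(C_{t+1}-C_t)\le-\sum_{i\in I_t}\Big(\|a_i\|^2+2M\ip{x}{a_i}-r_i(w^t)\Big)+\eta N R_t,
\qquad
R_t:=\frac12\sum_{j=t-\tau}^{t-1}\|v^j\|^2-\tau\|v^t\|^2 .
\]
The terms in parentheses are determined by $\alpha^t$. By \eqref{pd} we have $\frac1n\sum_i a_i=\lambda x$, so their average over all $n$ indices is at least $A_t+2\lambda MB_t-\lambda MB_t=\lambda MC_t$. Assumption \ref{as:sample} now yields
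\begin{equation}\label{rec}
\E[C_{t+1}]\le(1-\eta\lambda H)\,\E[C_t]+\frac{\eta^2N}{M}\,\E[R_t].
\end{equation}
Each $j$ lies in at most $\tau$ of the windows $\{t-\tau,\dots,t-1\}$, so $\sum_{t=0}^{T-1}R_t\le0$. Summing \eqref{rec} gives
\[
\E[C_T]\le\E[C_0]-\eta\lambda H\sum_{t=0}^{T-1}\E[C_t]\le(1-\eta\lambda H)\,\E[C_0].\qedhere
\]
\end{proof}

\subsection{Convex Case}
For convex losses we use the textbook fact that $\nabla\phi_i$ is cocoercive. It is stated and proved as Lemma \ref{lem:coco} in the appendix.

\begin{theorem}\label{thm:convex}
Let every $\phi_i$ be convex, and let $C_t=\frac{1}{2\lambda L}A_t+B_t$. If
\begin{equation}\label{etaconvex}
0<\eta\le\frac{1}{\lambda n+2HL(\tau+1)},
\end{equation}
then $\E[C_T]\le(1-\eta\lambda H)\,\E[C_0]$.
\end{theorem}

\begin{proof}
Cocoercivity gives $L\ip{u-w^*}{g_i(u)}\ge\|g_i(u)\|^2$. Writing $w-w^*=(u-w^*)+(w-u)$, we obtain
\[
\|g_i(u)\|^2-4L\ip{w-w^*}{g_i(u)}\le-3\|g_i(u)\|^2+4L\|w-u\|\,\|g_i(u)\|\le\tfrac43L^2\|w-u\|^2 .
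\]
So Lemma \ref{lem:main} applies with $M=N=2L$ and $r_i=0$.
\end{proof}

We write $w^{s,t}$ and $C_{s,t}$ for the iterate and the potential in outer iteration $s$.

\begin{theorem}\label{thm:convex2}
Under the hypotheses of Theorem \ref{thm:convex}, $\E[C_{S,0}]\le(1-\eta\lambda H)^S\,C_{0,0}$. Moreover, $\E[P(w^{S,0})-P(w^*)]\le\varepsilon$ as soon as
\begin{equation}\label{S}
S\ge\frac{1}{\eta\lambda H}\log\frac{(L+\lambda)C_{0,0}}{2\varepsilon}.
\end{equation}
For the largest step size in \eqref{etaconvex}, $\frac{1}{\eta\lambda H}=\frac nH+2(\tau+1)\frac L\lambda$.
\end{theorem}

\begin{proof}
We have $C_{s+1,0}=C_{s,T}$ and $\eta\lambda H\le\eta\lambda n<1$, so the contraction can be applied $S$ times. Since $P$ is $(L+\lambda)$-smooth, $P(w^{S,0})-P(w^*)\le\frac{L+\lambda}{2}\|w^{S,0}-w^*\|^2\le\frac{L+\lambda}{2}C_{S,0}$.
\end{proof}

\subsection{Non-convex Case}
Now only $f$ is assumed convex. Its convexity is used once, to bound the average of the $r_i$.

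\begin{theorem}\label{thm:nonconvex}
Let $f$ be convex, and let $C_t=\frac{1}{4L^2}A_t+B_t$. If
\begin{equation}\label{etanonconvex}
0<\eta\le\frac{1}{\lambda n+2HL\tau+4H(\tau+1)L^2/\lambda},
\end{equation}
then $\E[C_T]\le(1-\eta\lambda H)\,\E[C_0]$.
\end{theorem}

\begin{proof}
Let $M=4L^2/\lambda$, $x=w-w^*$ and $\delta=\|w-u\|$. By Assumption \ref{as:lip},
\begin{align*}
\|g_i(u)\|^2-2M\ip{x}{g_i(u)}
&\le L^2(\|x\|+\delta)^2+2ML\|x\|\delta-2M\ip{x}{g_i(w)}\\
&\le\underbrace{4L^2\|x\|^2-2M\ip{x}{g_i(w)}}_{=:\,r_i(w)}+\frac{4L^2+M^2}{2}\,\delta^2,
\end{align*}
where we used $(\|x\|+\delta)^2\le2\|x\|^2+2\delta^2$ and $2ML\|x\|\delta\le2L^2\|x\|^2+\frac12M^2\delta^2$. The average of $\ip{x}{g_i(w)}$ is $\ip{w-w^*}{\nabla f(w)-\nabla f(w^*)}\ge0$, so the average of $r_i(w)$ is at most $4L^2\|x\|^2=\lambda M\|x\|^2$. So Lemma \ref{lem:main} applies with $N=M+2L$.
\end{proof}

\begin{theorem}\label{thm:nonconvex2}
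Under the hypotheses of Theorem \ref{thm:nonconvex}, $\E[C_{S,0}]\le(1-\eta\lambda H)^S\,C_{0,0}$, and \eqref{S} implies $\E[P(w^{S,0})-P(w^*)]\le\varepsilon$. For the largest step size in \eqref{etanonconvex}, $\frac{1}{\eta\lambda H}=\frac nH+2\tau\frac L\lambda+4(\tau+1)\frac{L^2}{\lambda^2}$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:convex2} applies without change.
\end{proof}

\section{Comparison with the Original Statements}\label{sec:compare}
Our Theorems 1--4 have the same potentials and the same contraction factor as Theorems 1--4 of \cite{huo}. It remains to compare the step sizes.

\subsection{Step Sizes}
The conditions of \cite{huo} for the convex and the non-convex case are, respectively,
\begin{align}
1/\eta&\ge\lambda n+4HL\tau^2+2L,\label{old1}\\
1/\eta&\ge\lambda n+2HL\tau^2+8HL\tau^2(1+L/\lambda)^2+4L^2/\lambda.\label{old2}
\end{align}
If $\tau\ge1$, then $\tau\le\tau^2$ and $\tau+1\le2\tau^2$. Since also $L/\lambda\le(1+L/\lambda)^2$, condition \eqref{old1} implies \eqref{etaconvex}, and \eqref{old2} implies \eqref{etanonconvex}. If $\tau=0$ and $H=1$, the old and new conditions coincide. In all these cases the original theorems follow in full. Their iteration counts are obtained by inserting their step sizes into \eqref{S}.

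In the remaining case, $\tau=0$ and $H\ge2$, the original conditions are not sufficient in general. Take one worker, dimension one, and
\[
n=H=100,\qquad \lambda=1,\qquad \phi_i(w)=\tfrac52(w-1)^2,\qquad L=5,\qquad \eta=\tfrac1{200}.
\]
Both \eqref{old1} and \eqref{old2} hold with $\tau=0$. By \eqref{pd}, $v^t=n\nabla P(w^t)=600(w^t-w^*)$, where $w^*=5/6$. Therefore $w^{t+1}-w^*=-2(w^t-w^*)$, and the run from $w^0=0$ diverges. At $\tau=0$, our conditions repair the statement by multiplying the terms $2L$ and $4L^2/\lambda$ by $H$.

This failure comes from the inequality $\E\|v^t\|^2\le\sum_{i\in I_t}\E\|v_i^t\|^2$ in the proof of Lemma 1 of \cite{huo}, which lacks a factor $H$. That proof also takes the conditional mean of $v^t/H$ to be $\nabla P(w^{d(t)})$. Even for fixed delays and independent uniform batches, this mean is $\nabla f(w^{d(t)})+\lambda w^t$. Our proof uses neither step.

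\subsection{Contraction per Message}
The following strengthening is not needed for the theorems above. It shows that in the usual regime $\lambda\le L$, the factor $1-\eta\lambda H$ is gained $T$ times in each outer iteration. The weighted summation is of the kind used in \cite[Lemma 3.5]{fj}.

\begin{corollary}
If $\lambda\le L$, then the conclusion of Theorems \ref{thm:convex} and \ref{thm:nonconvex} improves to $\E[C_T]\le(1-\eta\lambda H)^T\,\E[C_0]$.
\end{corollary}

\begin{proof}
Let $q=1-\eta\lambda H$. In both theorems $N\ge2L\ge2\lambda$ and $\eta H\tau N\le1$, so $q^\tau\ge1-\eta\lambda H\tau\ge\frac12$. Unrolling \eqref{rec} gives
\[
\E[C_T]\le q^T\,\E[C_0]+\frac{\eta^2N}{M}\,\E\sum_{t=0}^{T-1}q^{T-1-t}R_t .
\]
The coefficient of $\|v^j\|^2$ in the last sum is at most $\tau q^{T-1-j}\big(\frac12q^{-\tau}-1\big)\le0$.
\end{proof}

\section{Conclusion}
We proved the linear convergence of Dis-dfSDCA for convex and for non-convex losses from a single expansion of the potential. Because the stale gradient is bounded before the expectation is taken, the delays may depend on the samples, and each case reduces to checking \eqref{key}. The proof recovers the theorems of \cite{huo} for every positive delay bound, with larger step sizes, and corrects them for mini-batches without delay.

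\appendix
\section{Extra Lemma}
For completeness we include the standard proof of cocoercivity.

\begin{lemma}[{\cite[Theorem 2.1.5]{nesterov}}]\label{lem:coco}
If $\phi:\R^d\to\R$ is convex and $\nabla\phi$ is $L$-Lipschitz, then for all $y,z\in\R^d$,
\[
\|\nabla\phi(y)-\nabla\phi(z)\|^2\le L\,\ip{y-z}{\nabla\phi(y)-\nabla\phi(z)} .
\]
\end{lemma}

\begin{proof}
The function $h(y)=\phi(y)-\phi(z)-\ip{\nabla\phi(z)}{y-z}$ is nonnegative and has an $L$-Lipschitz gradient. Hence $0\le h\big(y-\frac1L\nabla h(y)\big)\le h(y)-\frac{1}{2L}\|\nabla\phi(y)-\nabla\phi(z)\|^2$. Add the same inequality with $y$ and $z$ exchanged.
\end{proof}

\end{document}
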